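# On the Cost of Certifying the Robustness of a Neural Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Testing a neural network against every set of $f$ crashed neurons takes exponential time. Its robustness is therefore assessed with estimators: upper bounds on the output error, computed from the weights. We ask how close to the true error an estimator can be on a typical network, if it must run in polynomial time and never underestimate.

We answer this question for sigmoid networks with $L\ge2$ layers of $N$ neurons and standard Gaussian weights, when $f=N^\alpha$ and $0<\alpha\le1/3$. Let $k_L=N(f/N)^{2^{1-L}}$. The worst-case error is $\Theta(\sqrt{fk_L\log N})$. We give an estimator that returns at most $k_L$, up to logarithmic factors, and prove that no polynomial-time estimator improves on it by a power of $N$. This lower bound assumes the hardness of Learning With Errors (LWE) for two layers, and its circular form for more layers. Avoiding the combinatorial explosion thus costs a factor $(N/f)^{1/2-2^{-L}\pm o(1)}$ in accuracy. In particular, these networks tolerate $N^{1/(2^{L-1}+1)-o(1)}$ crashes, yet under plain LWE no efficient estimator certifies that they tolerate $N^\alpha$ crashes, for any $\alpha>0$.

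## I. INTRODUCTION

On a neuromorphic chip, each neuron is a physical device that can stop working. Before such a chip is trusted with a critical task, someone has to guarantee that no small set of crashes ruins its output. El Mhamdi, Guerraoui and Rouault [1] observed that testing cannot provide this guarantee: a chip of 150 neurons can lose 50 of them in about $2\times10^{40}$ ways. Building on [2], they proposed to compute instead a quantity $Erf$ from the weights. They compared its predictions with the measured error $\Omega$, first on randomly generated networks and then on trained ones.

In its worst-case form, $Erf$ is *cheap* and it is *safe*, meaning that it never underestimates the error. It is also pessimistic. Part of this pessimism comes from the formula, and a better formula would remove it. Another part might be shared by every cheap and safe method. This suggests the following question: *on a random network, by how much must a polynomial-time safe estimator overestimate the effect of $f$ crashes?*

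To our knowledge, this question has not been studied. Evaluating fault tolerance is NP-hard in the worst case [3], and exact verification stays hard when a worst-case network is slightly perturbed [4]. These results do not cover typical networks. Goldwasser, Kim, Vaikuntanathan and Zamir [5] planted undetectable backdoors in single-layer random feature models and noted that this obstructs certification. Bogdanov, Rosen and Vafa [6] planted backdoors in deep networks. Both works perturb the input, and neither matches its lower bound with an estimator.

In this paper, we determine the answer for sigmoid networks of any fixed depth, up to a factor $N^{o(1)}$. Set

$$k_1=f,\qquad k_{l+1}=\sqrt{Nk_l},\qquad\text{so that}\qquad k_l=N(f/N)^{2^{1-l}}. \tag{1}$$

The number $k_l$ is, roughly, how many neurons of layer $l$ are disturbed by $f$ crashes in the first layer. The following table summarizes our results.

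| Quantity | Value on a random network |
|---|---|
| $Erf$ of [1], [2] | at least of order $fN^{L-1}$ |
| Our estimator (Theorems 1 and 2) | at most $k_L\,\mathrm{polylog}\,N$ |
| True worst-case error (Theorem 3) | $\Theta(\sqrt{fk_L\log N})$ |
| Any polynomial-time safe estimator (Theorem 4) | at least $k_LN^{-o(1)}$ |

Only the last line is conditional. For $L=2$ it assumes LWE. For $L\ge3$ it assumes circular LWE, the hypothesis used for fully homomorphic encryption. Plain LWE still gives a polynomial gap at every depth. Some assumption is needed, since the true error could be approximated efficiently if $\mathrm P=\mathrm{NP}$.

The gap has a simple origin. In a random network, the contributions of the $k_L$ disturbed neurons of the last layer mostly cancel. We build networks that look random, but in which the crash of one secret set makes these contributions add up. A safe estimator cannot exclude that it is looking at such a network.

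We use several known ideas. The square-root recursion in (1) is familiar for typical perturbations of sign networks (see [7]), and we need it for all crash sets at once. Deducing hardness of certification from a hidden planted solution is the method of [8], among others. The passage from LWE to Gaussian samples comes from work on continuous LWE [9], [10]. Correlating a threshold with a hidden square wave is due to Diakonikolas, Kane and Ren [11], and our plain-LWE bound adapts their reduction. The tight bound for deep networks needs more, because the secret passes through nonlinear layers that we do not control. We show that it can still be read linearly after these layers, and we account for the remaining nonlinear dependence by evaluating the crashed network homomorphically.

Section II gives the model. Section III constructs the estimator. Section IV computes the true error. Section V proves that the estimator is optimal. Section VI draws the consequences, and Section VII concludes.

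## II. MODEL OF COMPUTATION

### A. Main Components

**Network:** As in [1], a network has $L$ layers of $N$ neurons and a linear output node. On an input $X\in[0,1]^d$, it computes

$$y^{(0)}=X,\quad s^{(l)}=W^{(l)}y^{(l-1)}+b^{(l)},\quad y^{(l)}=\varphi(s^{(l)}),\quad F_{neu}(X)=\langle v,y^{(L)}\rangle,$$

where $\varphi(s)=1/(1+e^{-4Ks})$ is the $K$-Lipschitz sigmoid. We write $\bar y=(y,1)$, and regard the bias of a neuron as the last coordinate of its weight vector $w\in\mathbb R^{N+1}$.

**Crashes:** A crashed neuron outputs 0. When the neurons of a set $S$ crash, in any layers, we write $y_S^{(l)}$ and $F_S$ for the resulting values.

**Random networks:** All weights and biases are independent standard Gaussians. As in the experiments of [1], their variance does not shrink with $N$. Unlike [1], we center them, since with a fixed positive mean wide layers saturate to a constant. We fix $d$, $K>0$, $L\ge2$ and $0<\alpha\le1/3$, set $f=\lfloor N^\alpha\rfloor$, and let $N\to\infty$.

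**Conventions:** Implicit constants depend only on these fixed parameters, and $\tilde O$ hides powers of $\log N$. Unmarked norms are Euclidean or spectral. An event is *overwhelming* if it fails with probability $N^{-\omega(1)}$. Real numbers are stored and sampled to $N$ binary digits, and we omit the exponentially small rounding errors. Bernstein's inequality, Gaussian concentration, and the inequalities of Chevet and Sudakov can be found in [12].

We use two elementary facts throughout. First, at a fixed input, call a neuron *active* if its nominal output is at least $1/2$. With overwhelming probability every layer has at least $N/3$ active neurons, and then

$$N/12\le\|\bar y^{(l)}\|^2\le N+1. \tag{2}$$

Second, let $w$ be a standard Gaussian vector and let $s'\sim\mathcal N(0,\|\bar y\|^2)$ be independent of it. Then the *resampled* vector

$$w+\big(s'-\langle w,\bar y\rangle\big)\,\bar y/\|\bar y\|^2 \tag{3}$$

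is standard Gaussian, is independent of $\langle w,\bar y\rangle$, and has inner product $s'$ with $\bar y$.

### B. Evaluating Robustness

**Definition 1.** *(Error) Let $\Omega_f(X)=\max_{|S|\le f}|F_S(X)-F_{neu}(X)|$. Following [1], $\Omega_{max}$ is its maximum and $\Omega_{mav}$ its average over $X\in[0,1]^d$.*

**Definition 2.** *(Safe estimator) A safe estimator is an algorithm that receives $f$ and the weights of a network, and returns a number $\mathcal E\ge\Omega_{max}$, whatever the network.*

Every $F_S$ is $\Gamma$-Lipschitz for the sup norm, where $\Gamma=K^L\|v\|_1\prod_l\|W^{(l)}\|_{\infty\to\infty}$. Let $\mathcal G$ be the grid of mesh $N^{-L-1}$ in $[0,1]^d$, which has polynomial size. Then $\Omega_f(X)$ is within $2\Gamma N^{-L-1}$ of its value at the nearest grid point. On a random network, $\Gamma=\tilde O(N^L)$ with overwhelming probability, so this difference is $o(1)$.

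### C. Hardness Assumptions

An *LWE sample* with secret $r\in\mathbb Z_q^{n_0}$ is a pair $(a,\langle a,r\rangle+e)$, where $a$ is uniform and $e$ is an independent integer noise. A random object is *pseudorandom* if polynomial-size circuits distinguish it from a uniform one only with vanishing advantage.

**Assumption 1.** *(LWE) For some modulus $n_0^2\le q\le2^{n_0}$ and some noise bounded by $q/n_0$, any polynomial number of samples with a uniform secret in $\{0,1\}^{n_0}$ is pseudorandom.*

This follows from the usual LWE assumption [13] by the binary-secret reduction of [14].

Let $\ell=\lceil\log_2q\rceil$ and $J=I_{n_0+1}\otimes(1,2,\dots,2^{\ell-1})$. A matrix $C$ *encrypts* a bit $\mu$ with noise $B$ if the entries of $(-r,1)^T(C-\mu J)$ are at most $B$ in absolute value, modulo $q$. A *fresh* encryption is $\mu J$ plus a matrix whose columns are LWE samples.

We use the following result of Gentry, Sahai and Waters [15]. Given encryptions with noise $B$ of the inputs of a NAND circuit of depth $h$, one can compute in polynomial time, without knowing $r$, encryptions of its outputs with noise $B((n_0+1)\ell+1)^h$.

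**Assumption 2.** *(Circular LWE) For some $\epsilon>0$, some modulus $2^{n_0^\epsilon}\le q\le2^{n_0}$, some distribution of secrets and some noise bounded by $q2^{-n_0^\epsilon}$, fresh encryptions of the bits of $r$ together with any polynomial number of samples are pseudorandom.*

See [16], [17] for close variants of this assumption and their uses.

Under either assumption, $z\in\{0,1\}^n$ denotes the bits of the secret, so that $n=n_0$ or $n=n_0\ell$. The *challenge* is the object to be tested, and it is either *real* or *uniform*.

## III. THEORETICAL ESTIMATOR

$Erf$ treats every neuron as if it operated where $\varphi$ is steepest. Our estimator discounts each neuron according to its distance from that area. It rests on the inequality

$$|s|\cdot|\varphi(s+\delta)-\varphi(s)|\le|\delta|, \tag{4}$$

which holds for every $K$. To check it, assume $s>0$ by symmetry. If $|\delta|\ge s$, it holds because $0\le\varphi\le1$. Otherwise $s+\delta>0$. By concavity of $\varphi$ on $[0,\infty)$, the chord between $s$ and $s+\delta$ is then no steeper than the chord between $0$ and $s$, whose slope is at most $1/s$.

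Given an input $X$, run the network once without crashes. For $l\ge2$, set

$$p_j^{(l)}=\min\Big(1,\frac{\sqrt{k_{l-1}}}{|s_j^{(l)}|}\Big),\qquad D_l=\mathrm{diag}\Big(\sqrt{p^{(l)}_j}\Big).$$

Let $G$ be the Gram matrix of the columns of $D_2W^{(2)}$, and define

$$R_2=f\max_iG_{ii}+f^2\max_{i\ne i'}|G_{ii'}|,\qquad R_l=\|D_lW^{(l)}D_{l-1}\|^2\,Q_{l-1}\quad(l\ge3),$$

$$Q_l=\sum_jp_j^{(l)}+\frac{f}{\min_jp_j^{(l)}}+\frac{R_l}{k_{l-1}}\quad(l\ge2).$$

The estimator, which is computable in polynomial time, is

$$Est=\max_{X\in\mathcal G}\|D_Lv\|\sqrt{Q_L}+2\Gamma N^{-L-1}.$$

**Theorem 1.** *For every network, $\Omega_{max}\le Est$.*

*Proof:* Fix $X\in\mathcal G$ and $|S|\le f$. Let $\Delta^{(l)}=y_S^{(l)}-y^{(l)}$ and $\delta^{(l)}=W^{(l)}\Delta^{(l-1)}$. We show by induction on $l\ge2$ that

$$\|D_l\delta^{(l)}\|^2\le R_l\qquad\text{and}\qquad\|D_l^{-1}\Delta^{(l)}\|^2\le Q_l.$$

The first bound implies the second. Indeed, dropping the index $l$, each term $\Delta_j^2/p_j$ falls in one of three cases:

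1) If neuron $j$ crashed, the term is at most $1/\min_ip_i$.
2) If neuron $j$ is correct and $p_j=1$, it is at most $p_j$.
3) If neuron $j$ is correct and $p_j<1$, it is at most $\delta_j^2/(s_j^2p_j)=p_j\delta_j^2/k_{l-1}$, by (4).

**Initiation.** The vector $\Delta^{(1)}$ has at most $f$ nonzero entries, all in $[-1,0]$. Hence $\|D_2\delta^{(2)}\|^2=\langle\Delta^{(1)},G\Delta^{(1)}\rangle\le R_2$.

**Induction step.** We have $D_l\delta^{(l)}=(D_lW^{(l)}D_{l-1})D_{l-1}^{-1}\Delta^{(l-1)}$, whose squared norm is at most $R_l$.

Finally, $|\langle v,\Delta^{(L)}\rangle|\le\|D_Lv\|\sqrt{Q_L}$ by Cauchy–Schwarz. The last term of $Est$ covers the inputs outside the grid. ∎

**Theorem 2.** *On a random network, $Est=\tilde O(k_L)$ with overwhelming probability.*

*Proof:* It suffices to treat one grid point. All the bounds below hold with overwhelming probability.

Condition on the layers before layer $l$. By (2), the $s_j^{(l)}$ are independent centered Gaussians of variance $\Theta(N)$. Integrating against their density gives $\mathbb Ep_j^{(l)}=O(\sqrt{k_{l-1}/N}\log N)$. Bernstein's inequality, the bound $|s_j^{(l)}|=\tilde O(\sqrt N)$, and $f\le k_{l-1}$ give

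$$\|D_l\|_F^2=\sum_jp_j^{(l)}=\tilde O(k_l),\qquad \frac f{\min_jp_j^{(l)}}=\tilde O\big(f\sqrt{N/k_{l-1}}\big)=\tilde O(k_l). \tag{5}$$

Resample each row of layer $l$ as in (3), with $\bar y=\bar y^{(l-1)}$. This writes $W^{(l)}=W'+E$, where $W'$ is standard Gaussian and independent of $s^{(l)}$ and of the earlier layers. The entries of $E$ are $\tilde O(N^{-1/2})$. We now show by induction that $R_l=\tilde O(k_{l-1}k_l)$, which gives $Q_l=\tilde O(k_l)$ by (5).

**Initiation.** By (5), $G_{ii}=\tilde O(k_2)$. For $i\ne i'$, condition also on $s^{(2)}$ and on column $i$ of $W'$. The sum $\sum_jp_jW'_{ji}W'_{ji'}$ is then a centered Gaussian of variance $\tilde O(k_2)$. The terms involving $E$ add $\tilde O(k_2/\sqrt N)$. Thus $|G_{ii'}|=\tilde O(\sqrt{k_2})$. Since $f\le N^{1/3}$, we have $f\le\sqrt{k_2}$, and so $R_2=\tilde O(fk_2)$.

**Induction step.** Chevet's inequality states that $\mathbb E\|AW'B\|=O(\|A\|_F\|B\|+\|A\|\|B\|_F)$ for fixed matrices $A,B$. With Gaussian concentration, it gives $\|D_lW'D_{l-1}\|=\tilde O(\sqrt{k_l})$. Also $\|D_lED_{l-1}\|_F=\tilde O(\sqrt{k_lk_{l-1}/N})=\tilde O(\sqrt{k_l})$. Hence $R_l=\tilde O(k_l)\,Q_{l-1}=\tilde O(k_lk_{l-1})$.

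Finally, $\|D_Lv\|^2=\tilde O(k_L)$ by (5). ∎

## IV. THE TRUE ERROR OF RANDOM NETWORKS

### A. Role of the Depth

We first follow the damage through the layers. Let $\beta=\alpha2^{-L-1}$.

**Lemma 1.** *Fix an input. Define $\kappa_1=1$ and $\kappa_{l+1}=\sqrt{N\kappa_l}/(\pi\|\bar y^{(l)}\|)$. With overwhelming probability, $\kappa_l=\Theta(1)$ and the following hold for all $l\le L$.*

*(a) For every $S$ with $|S|\le f$, we have $\|y_S^{(l)}-y^{(l)}\|^2\le\|y_S^{(l)}-y^{(l)}\|_1=O(k_l)$.*

*(b) For all subsets $S,S'$ of the first layer, of size at most $f$, such that $\rho=\|y_S^{(1)}-y_{S'}^{(1)}\|^2\ge\sqrt f$, we have*

$$\|y_S^{(l)}-y_{S'}^{(l)}\|^2=(1+O(N^{-\beta}))\,\kappa_lN(\rho/N)^{2^{1-l}}.$$

*Proof:* The bound on $\kappa_l$ follows from (2). We prove (a) and (b) by induction on $l$.

**Initiation.** Both are immediate for $l=1$.

**Induction step.** Condition on the first $l$ layers. For crash sets $S,S'$ of size at most $f$, let $x=\bar y_S^{(l)}$ and $x'=\bar y_{S'}^{(l)}$, and let $\theta$ be their angle. By (a) and (2), both vectors have norm $\|\bar y^{(l)}\|+O(k_l/\sqrt N)$. Moreover,

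$$\|x-x'\|^2=(\|x\|-\|x'\|)^2+4\|x\|\|x'\|\sin^2(\theta/2). \tag{6}$$

Let $w_j$ be the weight vectors of layer $l+1$. The signs of $\langle w_j,x\rangle$ and $\langle w_j,x'\rangle$ differ with probability $\theta/\pi$. Each of these two variables has density $O(N^{-1/2})$, and $\varphi-\mathbf 1_{(0,\infty)}$ is integrable. Replacing $\varphi$ by the step function therefore costs $O(N^{-1/2})$ per neuron in expectation. Since $f\log N=o(\sqrt N)$, Bernstein's inequality gives, for $\nu\in\{1,2\}$,

$$\sum_j\big|\varphi(\langle w_j,x\rangle)-\varphi(\langle w_j,x'\rangle)\big|^\nu=\frac{N\theta}\pi+O\big(\sqrt N+\sqrt{N\theta f\log N}\big), \tag{7}$$

except with probability $N^{-3f}$. There are at most $(LN+1)^{2f}$ pairs $(S,S')$, so (7) holds for all of them with overwhelming probability.

For (a), take $S'=\emptyset$ and $\nu=1$. Equation (6) gives $\theta=O(\sqrt{k_l/N})$, so (7) is $O(k_{l+1})$. The crashes in layer $l+1$ add at most $f\le k_{l+1}$.

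For (b), let $\gamma=2^{1-l}$. By induction, $\|x-x'\|^2=\Theta(N(\rho/N)^\gamma)$, which is at least of order $\sqrt f$. The first term on the right of (6) is $O(k_l^2/N)$. Relative to $\|x-x'\|^2$, this is $O((f^2/N)^\gamma)=O(N^{-\beta})$. Also, $\theta^2$ and $k_l/N$ are $O(N^{-\beta})$. Hence

$$\theta=(1+O(N^{-\beta}))\,\|x-x'\|/\|\bar y^{(l)}\|.$$

In particular, $N\theta$ is at least of order $\sqrt Nf^{1/4}$. The relative error in (7) is then $O(f^{-1/4}+N^{-1/12}\sqrt{\log N})=O(N^{-\beta})$. Taking $\nu=2$ gives (b) for $l+1$. ∎

### B. The Worst Crash Set

**Theorem 3.** *On a random network, with overwhelming probability, $\Omega_f(X)=\Theta(\sqrt{fk_L\log N})$ for all inputs $X$ simultaneously. The same estimate therefore holds for $\Omega_{mav}$ and $\Omega_{max}$.*

*Proof:* Again it suffices to treat one grid point. Condition on all weights except $v$, and assume the conclusions of Lemma 1. The errors $Z_S=\langle v,y_S^{(L)}-y^{(L)}\rangle$ form a centered Gaussian family with variances $O(k_L)$. A union bound over at most $(LN+1)^f$ sets gives the upper bound.

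For the lower bound, consider the sets of $f$ active neurons of the first layer. There are at least $(N^{2/3}/3)^f$ of them, and each shares more than $f/2$ neurons with at most $2^fN^{f/2}$ of them. A greedy choice yields $M\ge(N^{1/6}/6)^f$ sets, any two of which share at most $f/2$ neurons.

Any two of these sets have $\rho\ge f/4$, so Lemma 1(b) gives $\mathbb E(Z_S-Z_{S'})^2\ge ck_L$ for a constant $c>0$. By Sudakov's inequality, the expected maximum of $M$ such variables is at least of order $\sqrt{k_L\log M}$, that is, of order $\sqrt{fk_L\log N}$. This maximum is an $O(\sqrt{k_L})$-Lipschitz function of $v$. By Gaussian concentration, it exceeds half its mean with overwhelming probability. ∎

## V. OPTIMALITY OF THE ESTIMATOR

Theorems 2 and 3 leave a gap of about $\sqrt{k_L/f}$. We now show that it cannot be closed.

**Theorem 4.** *Let $\mathcal E$ be a polynomial-time safe estimator, and let $\eta>0$. On a random network, with probability $1-o(1)$:*

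*(i) under Assumption 1, $\mathcal E\ge k_2N^{-\eta}$;*

*(ii) under Assumption 2, $\mathcal E\ge k_LN^{-\eta}$.*

*This remains true if $\mathcal E$ is only required to bound $\Omega_f(X)$ at one input $X$, fixed in advance.*

We prove both parts together. Fix $X$. Let $k=f$ in case (i) and $k=k_{L-1}$ in case (ii), so that the claimed bound is $\sqrt{kN}N^{-\eta}$. Take $n_0$ to be a power of $N$ so small that $n\le N^{\min(\beta/4,\,\eta/3)}$. For large $N$,

$$\log^3N\le n,\qquad n^6\le k\le N/n^6. \tag{8}$$

Set $P=\sqrt k/n^2$, so that $P\ge n$.

The reduction draws the first $L-1$ layers at random, and builds the last layer and the output weights from the challenge. A uniform challenge will give a random network. A real challenge will give a network whose output reaches order $P\sqrt N$ when a set $S(z)$ crashes.

### A. Encoding the Secret in a Crash Set

**Lemma 2.** *With overwhelming probability over the first $L-1$ layers, one can construct in polynomial time a map $z\mapsto S(z)$ with $|S(z)|\le f$, vectors $u_1,\dots,u_n$, and numbers $c_1,\dots,c_n$, with the following property. For all $z\in\{0,1\}^n$ and all $i$, the vector $\Delta(z)=y_{S(z)}^{(L-1)}-y^{(L-1)}$ satisfies*

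$$\|\Delta(z)\|_1=O(k),\qquad\|u_i\|=O(n/\sqrt k),\qquad|\langle u_i,\Delta(z)\rangle-c_i-z_i|\le n^{-2}. \tag{9}$$

*In case (i), $\Delta(z)$ is linear in $z$.*

*Proof:* **Case (i).** Take $n$ disjoint blocks of $\lfloor f/n\rfloor$ active neurons in layer $L-1$, and crash block $i$ when $z_i=1$. Let $x_i$ equal $y^{(L-1)}$ on block $i$ and $0$ elsewhere. Then $\Delta(z)=-\sum_iz_ix_i$, and we take $u_i=-x_i/\|x_i\|^2$ and $c_i=0$.

**Case (ii).** Let $m=f/(8n)$. In the first layer, choose $2n$ disjoint blocks $B_{i,0},B_{i,1}$ of active neurons, such that the squared outputs in each block sum to a number in $[m,m+1]$. Each block has at most $4(m+1)\le f/n$ neurons. Let $S(z)=\bigcup_iB_{i,z_i}$.

Let $\Delta_{i,b}$ be the change in layer $L-1$ when only $B_{i,b}$ crashes. The sets $S(z)$ and $B_{i,b}$ differ in $n-1$ blocks if $b=z_i$, and in $n+1$ blocks otherwise, *whatever the other bits of $z$ are*.

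Put $\gamma=2^{2-L}$ and $\lambda=\kappa_{L-1}N(m/N)^\gamma$, so that $\lambda n^\gamma=\Theta(k)$. Since $m\ge\sqrt f\ge N^\beta$, Lemma 1(b) gives

$$\|\Delta(z)-\Delta_{i,b}\|^2=\lambda(n\mp1)^\gamma+O(kN^{-\beta}),$$

with the minus sign when $b=z_i$. Let $\Lambda=\lambda((n+1)^\gamma-(n-1)^\gamma)=\Theta(k/n)$. Subtracting the identity for $b=1$ from the one for $b=0$, we get

$$2\langle\Delta_{i,1}-\Delta_{i,0},\Delta(z)\rangle+\|\Delta_{i,0}\|^2-\|\Delta_{i,1}\|^2=(2z_i-1)\Lambda+O(kN^{-\beta}).$$

Take

$$u_i=\frac{\Delta_{i,1}-\Delta_{i,0}}\Lambda,\qquad c_i=\frac{\|\Delta_{i,1}\|^2-\|\Delta_{i,0}\|^2}{2\Lambda}-\frac12.$$

The error in the last bound of (9) is then $O(nN^{-\beta})=O(n^{-3})$. The other two bounds follow from Lemma 1(a). ∎

From now on, $u_i$ and $\Delta(z)$ are padded with a zero coordinate, and $\bar y=\bar y^{(L-1)}$. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\equiv$ for equality in $\mathbb T$.

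### B. Hiding the Crash Set

The reduction does not know $z$. The next lemma nevertheless lets it predict, modulo $P$, how the crash of $S(z)$ shifts the sum received by each neuron of the last layer.

**Lemma 3.** *From the challenge, one can sample in polynomial time pairs $(w_j,t_j)\in\mathbb R^{N+1}\times\mathbb T$, $j\le N$, such that the following hold up to total variation $o(1)$.*

*(a) If the challenge is uniform, the $w_j$ are standard Gaussian and the $t_j$ are uniform. They are all independent of each other and of the first $L-1$ layers.*

*(b) If the challenge is real, the $w_j$ are standard Gaussian given $z$ and these layers. Moreover, $t_j\equiv\langle w_j,\Delta(z)\rangle/P+o(1)$, uniformly in $j$.*

*Proof:* By (8) and (9), $P^2\log^2N\sum_i\|u_i\|^2=O(\log^2N/n)=o(1)$. We can therefore draw independent vectors

$$w'_j\sim\mathcal N\Big(0,\ I-P^2\log^2N\sum_iu_iu_i^T\Big).$$

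Define $H_j(z)=\langle w'_j,\Delta(z)\rangle/P$. These are known functions of the unknown $z$.

**Step 1.** We produce pairs $(a_j,b_j)\in\mathbb T^n\times\mathbb T$ with the following laws, given the layers and the $w'_j$. If the challenge is uniform, the pairs are independent and uniform. If it is real, the $a_j$ are independent and uniform given $z$, and

$$b_j\equiv\langle a_j,z\rangle+H_j(z)+o(1). \tag{10}$$

To move a pair from $\mathbb Z_q$ to $\mathbb T$, add an independent uniform number in $[0,1)$ to each coordinate and divide by $q$. This preserves uniformity, and adds an error of at most $(n+1)/q=o(1)$.

In case (i), $H_j(z)=\langle h_j,z\rangle$ for a known vector $h_j$. Move the $j$-th sample to $\mathbb T$ and subtract $h_j$ from its first component. This gives (10).

In case (ii), draw uniform vectors $a^1_j\in\mathbb Z_q^n$. With overwhelming probability, all the weights of the first $L-1$ layers and all the entries of the $w'_j$ are at most $\log N$ in absolute value. A forward pass through the crashed network with $O(\log N)$-bit numbers then computes an approximation $\tilde H_j(z)$ within $1/N$ of $H_j(z)$. Let

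$$M_j(z)=\lfloor q\tilde H_j(z)\rfloor+\langle a_j^1,z\rangle \bmod q.$$

Implement operations on $O(\log N)$ bits by lookup tables, and sums by trees of adders. Then $M_j$ has a NAND circuit of polynomial size and polylogarithmic depth.

Evaluate this circuit on the encrypted bits of $z$. From the encryption of output bit $i$, take the column in which $J$ equals $2^i$ times the last basis vector. Add up these columns, and add one unused sample of the challenge. Call the result $(a_j^0,b_j)$. For a real challenge,

$$b_j=\langle a_j^0,r\rangle+M_j(z)+o(q)\pmod q,$$

because the noise is at most $q2^{-n_0^\epsilon}2^{\mathrm{polylog}\,N}$.

Write $r=\Pi z$, where $\Pi$ is the matrix of powers of two that reassembles the bits, and set $a_j=\Pi^Ta_j^0+a_j^1$. Then $b_j=\langle a_j,z\rangle+qH_j(z)+o(q)$ modulo $q$. The unused sample makes $a_j^0$ uniform and independent of $a_j^1$, so $a_j$ is uniform. For a uniform challenge, it makes the whole pair $(a_j^0,b_j)$ uniform and independent of $a_j^1$. Moving $(a_j,b_j)$ to $\mathbb T$ completes this step.

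**Step 2.** Draw each $g_{ji}$ from $\mathcal N(0,\log^2N)$ conditioned on $g_{ji}\equiv a_{ji}$. Modulo 1, this Gaussian has density $1+2\sum_{h\ge1}e^{-2\pi^2h^2\log^2N}\cos(2\pi hx)$, which is within $N^{-\omega(1)}$ of 1. Up to total variation $N^{-\omega(1)}$, the $g_{ji}$ are thus independent $\mathcal N(0,\log^2N)$ variables, independent of the layers, the $w_j'$ and $z$. Set

$$w_j=w'_j+P\sum_ig_{ji}u_i,\qquad t_j\equiv b_j+\sum_ig_{ji}c_i.$$

By the choice of the covariance of $w_j'$, the vector $w_j$ is standard Gaussian. For a uniform challenge, the $b_j$ are uniform and independent of the $g_j$ and $w_j'$, which proves (a).

For a real challenge, $|g_{ji}|\le\log^2N$ with overwhelming probability, and (9) gives

$$\langle w_j,\Delta(z)\rangle/P=H_j(z)+\sum_ig_{ji}(z_i+c_i)+O(\log^2N/n).$$

Since $z$ is integral, $\langle g_j,z\rangle\equiv\langle a_j,z\rangle$. Now (b) follows from (10). ∎

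### C. Aligning the Errors

*Proof of Theorem 4:* Let $\mathrm{sq}$ be the 1-periodic function equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. Draw fresh independent variables $s_j\sim\mathcal N(0,\|\bar y\|^2)$ and $\xi_j\sim\mathcal N(0,1)$. Give neuron $j$ of the last layer the incoming weights and the output weight

$$\tilde w_j=w_j+(s_j-\langle w_j,\bar y\rangle)\,\bar y/\|\bar y\|^2,\qquad v_j=|\xi_j|\,\mathrm{sq}(t_j+s_j/P).$$

**Uniform challenge.** By (3) and Lemma 3(a), the $\tilde w_j$ are standard Gaussian, and the signs of the $v_j$ are fair coins independent of them. The network is a random network, up to total variation $o(1)$.

**Real challenge.** Write $\Delta=\Delta(z)$, and condition on everything except the $s_j$ and $\xi_j$. By Lemma 3(b) and $\|\Delta\|^2\le\|\Delta\|_1=O(k)$, the following hold for all $j$ with probability $1-o(1)$:

- $|\langle w_j,\bar y\rangle|\le\sqrt N\log N$;
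- $t_j$ has a real representative $\tau_j=\langle w_j,\Delta\rangle/P+o(1)$;
- $|\tau_j|=O(n^2\log N)$.

Let $T_j=\tau_j+s_j/P$, so that $v_j=|\xi_j|\,\mathrm{sq}(T_j)$. The variable $T_j$ is Gaussian with standard deviation $\sigma=\|\bar y\|/P$. By (2) and (8), $\sigma$ is at least of order $n^5$, so $\tau_j=o(\sigma)$. The density $\psi$ of $T_j$ therefore equals $(1+o(1))/(\sqrt{2\pi}\sigma)$ on $[-1,1]$.

When $S(z)$ crashes, neuron $j$ receives

$$\tilde s_j=\langle\tilde w_j,\bar y+\Delta\rangle=s_j+\langle w_j,\Delta\rangle+(s_j-\langle w_j,\bar y\rangle)\frac{\langle\bar y,\Delta\rangle}{\|\bar y\|^2}.$$

We have $|\langle\bar y,\Delta\rangle|\le\|\Delta\|_1=O(k)$. On the overwhelming event $|s_j|\le\sqrt N\log N$, the last term is thus $O(k\log N/\sqrt N)$, which is $o(P)$ by (8). Hence $\tilde s_j=P(T_j+o(1))$. If moreover $|T_j|\ge1/16$, then

$$|\varphi(\tilde s_j)-\mathbf 1_{T_j>0}|\le e^{-KP/8}=N^{-\omega(1)}.$$

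The primitive of $\mathrm{sq}$ vanishing at 0 is the distance to the nearest integer, whose mean is $1/4$. Two integrations by parts give

$$\int_0^\infty\mathrm{sq}(t)\psi(t)\,dt=\frac{\psi(0)}4+O\Big(\int|\psi''|\Big)=\frac{\psi(0)}4+O(\sigma^{-2}).$$

Also, $\Pr(|T_j|<1/16)=(1/8+o(1))\psi(0)$. Therefore

$$\mathbb E[v_j\varphi(\tilde s_j)]\ge\mathbb E|\xi_j|\cdot\Big(\frac14-\frac18-o(1)\Big)\psi(0)\ge\frac{cP}{\sqrt N}$$

for a constant $c>0$. The $N$ terms $v_j\varphi(\tilde s_j)$ are conditionally independent and have variance at most 1. Since $P\to\infty$, Chebyshev's inequality gives, with probability $1-o(1)$,

$$F_{S(z)}(X)\ge cP\sqrt N/2. \tag{11}$$

**The distinguisher.** Accept when both $|F_{neu}(X)|\le\sqrt N\log N$ and $\mathcal E\le P\sqrt N/n$. As $\mathcal E$ is safe, acceptance implies $F_{S(z)}(X)=o(P\sqrt N)$. By (11), a real challenge is accepted with probability $o(1)$. By the hardness assumption, so is a uniform challenge.

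On a random network, the first condition holds with overwhelming probability. Hence, with probability $1-o(1)$,

$$\mathcal E>P\sqrt N/n=\sqrt{kN}/n^3\ge\sqrt{kN}\,N^{-\eta}.\qquad∎$$

## VI. ANALYSIS

### A. Cost of Safety

Dividing the bounds of Theorems 2 and 4 by the estimate of Theorem 3 answers our question.

**Corollary 1.** *On a random network, $Est/\Omega_{max}=\tilde O\big((N/f)^{1/2-2^{-L}}\big)$ with overwhelming probability. Under Assumption 2, or under Assumption 1 if $L=2$, no polynomial-time safe estimator achieves a smaller exponent. Under Assumption 1, the exponent is at least $2^{-L}$ for every $L\ge2$.*

The optimal exponent is $1/4$ for two layers and $3/8$ for three, and it tends to $1/2$. For one layer there is no such cost: errors add up, so the worst crash set at a given input is found by sorting.

### B. Tolerated versus Certified Crashes

By (2), the nominal output has standard deviation $\Theta(\sqrt N)$. We therefore say that a network *tolerates* $f$ crashes if $\Omega_{max}\le\varepsilon\sqrt N$, for a fixed $\varepsilon>0$. An estimator *certifies* this if it returns at most $\varepsilon\sqrt N$.

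**Corollary 2.** *With probability $1-o(1)$, a random network tolerates $\lfloor N^\alpha\rfloor$ crashes if $\alpha<1/(2^{L-1}+1)$, and does not otherwise. Under Assumption 1, for every $\alpha>0$, a polynomial-time safe estimator certifies this tolerance only with probability $o(1)$.*

*Proof:* With $\gamma=2^{1-L}$, Theorem 3 gives $\Omega_{max}^2/N=\Theta(f^{1+\gamma}N^{-\gamma}\log N)$. This tends to 0 if $\alpha<\gamma/(1+\gamma)=1/(2^{L-1}+1)$, and to infinity otherwise. Values $\alpha>1/3$ follow by monotonicity in $f$. The second claim is Theorem 4(i) with $\eta<\alpha/2$. ∎

Under a subexponential assumption, the explosion persists down to polylogarithmic $f$.

**Corollary 3.** *Suppose that, for some $\epsilon>0$, Assumption 1 holds against circuits of size $2^{n_0^\epsilon}$ that receive as many samples. Then there are $c,C>0$ such that, for $\log^CN\le f\le N^{1/3}$, a safe estimator running in time $2^{f^c}$ certifies tolerance of $f$ crashes only with probability $o(1)$.*

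*Proof:* Case (i) of Theorem 4 does not use Lemma 1, and needs only (8). For large $C$, these conditions hold with $n=\lfloor f^{1/7}\rfloor$. The distinguisher has size polynomial in $N$ and $2^{f^c}$, which is below $2^{n^\epsilon}$ for large $C$ and small $c$. We obtain $\mathcal E>\sqrt{fN}/n^3\ge f^{1/14}\sqrt N$. ∎

### C. Role of the Lipschitz Coefficient

The experiments of [1], on networks of width 4, show that the error of sigmoid networks saturates as $K$ grows, and that $\Omega_{mav}$ is close to $\Omega_{max}$. Theorem 3 gives a counterpart of both observations for wide centered networks. Its exponents do not depend on $K$, and the two errors have the same order.

## VII. CONCLUSION

The estimators of [1], [2] were introduced to avoid a combinatorial explosion. On random sigmoid networks, their pessimism splits into two parts. Going from $fN^{L-1}$ down to $k_L$ only takes a formula that discounts saturated neurons. Going from $k_L$ down to the true error requires certifying that errors cancel for every crash set, and under lattice assumptions no efficient method can gain a power of $N$ there. In contrast with [3], [4], this obstacle holds on almost every network of the ensemble.

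Three questions remain open. For $L\ge3$, we do not know whether the optimal exponent follows from plain LWE. Our lower bound applies to $\Omega_{max}$ and to the error at a given input, but not to the average $\Omega_{mav}$. Finally, our networks are not trained, and it would be useful to know whether training can make tolerance to crashes easy to certify.
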